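# Sharp Horizon Dependence for Learning Lipschitz Markov Decision Processes

Claude

*Autonomous unpublished manuscript*

## Abstract

How many simulator calls are needed to control an unknown Lipschitz system for $H$ steps? In dimension $d$, the dependence $\varepsilon^{-(d+2)}$ on accuracy is known, but existing upper and lower bounds do not match in the horizon. We determine the minimax sample complexity up to logarithmic factors. For transitions that are nonexpansive in the $q$-Wasserstein distance, it is
$$
\widetilde\Theta\!\left(\frac{AH^4}{\varepsilon^2}\Big(\frac{H^{1+\alpha}}{\varepsilon}\Big)^{d}\right),
\qquad \alpha=\max\Big\{\frac1q,\frac{d-1}{2d}\Big\},
$$
where $A$ is the number of actions. The theorem also covers contracting and expanding systems. The usual discretization bound is therefore optimal at $q=1$ and polynomially loose for every $q>1$, including systems with additive noise. The optimal rate is attained by a lower-envelope value iteration whose samples lie on the walls of nested grids. For deterministic nonexpansive dynamics, we also characterize the worst-case rollout error of every fixed data set, up to universal constants.

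## 1. Introduction

A learner in a continuous state space observes transitions from finitely many states and must interpolate between them. The standard analysis charges an error equal to the sample spacing $h$ at every step. With nonexpansive dynamics, this gives state error $Hh$ and value error $H^2h$. Combining it with optimal tabular methods yields $\widetilde O(AH^{2d+4}\varepsilon^{-d-2})$ samples. Most of that horizon exponent comes from accumulated interpolation error. To our knowledge, it has remained open whether this cost is necessary.

A scalar example shows that the error need not accumulate. Let two nonexpansive maps $f,g$ of an interval agree on a grid of spacing $h$. If a node $s$ separates states $x$ and $y$, then
$$|f(x)-g(y)|\le |x-s|+|s-y|=|x-y|.$$
Otherwise the states share a cell, and one of its endpoints gives $|f(x)-g(y)|\le h$. Trajectories with a common start thus remain within $h$ forever. The relevant cost is the *detour* needed to visit a sample between two states.

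Our main result determines how much of this effect survives in higher dimensions and under random transitions. For nonexpansive systems, the optimal power of $H$ is as follows.

| Transition regularity | Discretization bound | Minimax exponent |
|---|---|---|
| $W_1$ | $2d+4$ | $2d+4$ |
| $W_q$, $1<q<2d/(d-1)$ | $2d+4$ | $d+d/q+4$ |
| $W_q$, $q\ge 2d/(d-1)$, or additive noise | $2d+4$ | $(3d+7)/2$ |

Each row has a matching lower bound against adaptive, randomized learners. For $d=1$, read $2d/(d-1)=\infty$.

A second result treats a fixed batch of deterministic transitions. The worst-case rollout error is comparable to the length of the longest empty tube with aspect ratio $\sqrt H$. Regular grids contain long empty tubes and are polynomially suboptimal for this task when $d\ge2$.

The contribution consists of the minimax exponents, the sampling design and comparison argument that attain them, and the characterization for fixed data. Envelopes, infimal convolution, and variance-based confidence bounds are existing tools.

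## 2. Related Work

**Learning in Lipschitz decision processes.** Chow and Tsitsiklis [1] determined the complexity of discounted dynamic programming when a Lipschitz transition density can be evaluated exactly. Wasserstein regularity permits singular transitions and leads to the compounding bounds of Asadi et al. [2]. Shah and Xie [3] give a lower bound with accuracy exponent $d+2$. Adaptive discretization attains the corresponding regret exponent [4], and kernel methods give further guarantees [5, 6]. Exponential horizon dependence for expanding dynamics is discussed in [7]. We know of no matching bounds for the joint dependence on horizon and accuracy. In finite state spaces that dependence is understood [8, 9], and we use the total-variance argument of [8].

**Envelopes from finite information.** Cone envelopes go back to McShane [10]. Fonteneau et al. [11] and Tang et al. [12] use Lipschitz bounds to enclose policy values, with guarantees that charge the sample dispersion at each step. Hasani Balyani et al. [13] separate resolution error from amplified noise in a scalar root problem arising in depth reprojection. The two-case argument in Section 1 is theirs, transferred from roots to trajectories. Our proof of Theorem 4 also uses their witness construction, the maximum of a base function and one cone.

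**Approximation and robust control.** Comparing two value functions at different states is the doubling-of-variables method [14]. Square-root accumulation of grid error is familiar from this method and from Markov chain approximation [15]. We do not claim that phenomenon as new. The exponent $(d-1)/(2d)$ is smaller and uses a different design. Our backup applies the elementary direction of Wasserstein robust duality [16].

**Sets meeting long tubes.** Point sets that approach every long segment are studied in connection with Danzer's problem and dense forests [17, 18]. Our wall sets are elementary constructions of this kind.

## 3. Decision Process and Query Model

Let $X=[0,1]^d$ with Euclidean distance. There are $A\ge3$ actions and $H\ge4$ stages. Fix $q\in[1,\infty]$ and $L\in[1/2,2]$. Rewards $r_t(x,a)\in[0,1]$ and transition kernels $P_t$ may depend on the stage. They satisfy
$$
|r_t(x,a)-r_t(y,a)|\le|x-y|,\qquad
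W_q\big(P_t(\cdot|x,a),P_t(\cdot|y,a)\big)\le L|x-y|. \tag{1}
$$
Here $W_q$ is the smallest $L^q$ norm of the distance between two coupled states. The class shrinks as $q$ increases. For every $q$, it contains the *additive-noise systems*
$$x_{t+1}=\Pi_X\big(f_t(x_t,a_t)+\xi_t\big),$$
where $f_t$ is $L$-Lipschitz in the state, the $\xi_t$ are independent, and $\Pi_X$ is Euclidean projection.

**Queries.** A query $(t,x,a)$ returns $r_t(x,a)$ and an independent draw from $P_t(\cdot|x,a)$. A learner chooses queries adaptively and outputs a possibly randomized Markov policy $\pi$. Write $V_t^\pi$, $V_t^*$, and $Q_t^*$ for the usual undiscounted value functions. The policy is $\varepsilon$-optimal if $V_1^\pi\ge V_1^*-\varepsilon$ on $X$. Let $N(\varepsilon)$ be the smallest query budget that achieves this with probability at least $2/3$ for every process satisfying (1).

**Notation.** Put $L_+=\max\{1,L\}$ and $L_-=\min\{1,L\}$. Define the memory length
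$$
\Lambda=\min\{H,1/(1-L_-)\}.
$$
Thus $\Lambda\ge2$, and $\Lambda=H$ when $L\ge1$. Constants $c,C,\varepsilon_0$, and those implicit in $\asymp$, depend only on $d$.

## 4. Exact Horizon Exponents

**Theorem 1 (Minimax sample complexity).** *Define*
$$
\alpha=\max\Big\{\frac1q,\frac{d-1}{2d}\Big\},\qquad
\mathcal N=\frac{AH^3\Lambda}{\varepsilon^2}
\left(\frac{L_+^H\,H\Lambda^\alpha}{\varepsilon}\right)^{d}.
$$
*For $0<\varepsilon\le\varepsilon_0$,*
$$
\frac{c\,\mathcal N}{\big(1+H(L_+-1)\big)^{2d+4}}
\ \le\ N(\varepsilon)\ \le\ C\,\mathcal N\log^2\mathcal N. \tag{2}
$$
*The lower bound holds even when the rewards are known. For additive-noise systems, (2) holds with $\alpha=(d-1)/(2d)$, even when the noise laws are known.*

The denominator in (2) equals one for $L\le1$. It is always polylogarithmic in $\mathcal N$, since $H(L_+-1)\le\log_2\mathcal N$.

*Proof idea.* For the upper bound, we compare the optimal value at $x$ with a learned lower value at $y$. Both are related to observations at one sample $s$. The algorithm maximizes over samples, so the analysis may choose $s$ separately for each pair and pay only for a short detour.

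Two families give the lower bound. In the first, a transition of probability about $1/\Lambda$ has a lasting effect. Its destination can vary with slope $\Lambda^{1/q}$ without violating (1). In the second, a small drift accumulates in a nearly preserved direction. The drift can have slope about $1/\Lambda$ along that direction and $1/\sqrt\Lambda$ across it. It can therefore vary independently on many thin boxes. Appendices B and C give the full proofs.

### 4.1 Samples Between Pairs of States

For $q<\infty$ and $0<\theta<1$, let
$$
\Gamma_\theta(x,s,y)=(1-\theta)^{1-q}|x-s|^q+\theta^{1-q}|s-y|^q.
$$
Convexity gives
$$
|x-y|^q\le(|x-s|+|s-y|)^q\le\Gamma_\theta(x,s,y). \tag{3}
$$
We need a small sample set on which these inequalities can be nearly reversed.

**Proposition 2 (Short-detour designs).** *Let $1\le q<\infty$ satisfy $q(d-1)\le2d$. Let $0<\eta\le1/4$ and $0<D\le1$. There are sets $S\subset X$ and $\Theta\subset(0,1)$, the latter independent of $D$, with*
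$$|S|\le CD^{-d}\eta^{-d/q}\log(1/\eta),\qquad |\Theta|\le Cq/\eta,$$
*such that every $x,y\in X$ admit $s\in S$ and $\theta\in\Theta$ with*
$$
\Gamma_\theta(x,s,y)\le(1+\eta)|x-y|^q+\eta D^q. \tag{4}
$$

**Why the exponent changes.** A segment of length $\ell$ crosses a wall of any grid with mesh sufficiently small compared with $\ell$. Sampling the walls at spacing $w$ uses about $1/(\ell w^{d-1})$ points and allows a detour of order $w^2/\ell$. Appendix A applies this at each dyadic length. Short segments dominate the cost when $q<2d/(d-1)$. Long segments dominate beyond that threshold.

### 4.2 Computing the Policy

We first lower $q$, which preserves (1). Replace it by $\min\{q,2d/(d-1)\}$ if $d\ge2$, and by $\min\{q,1+\ln\Lambda\}$ if $d=1$. The new value satisfies $\Lambda^{1/q}\le e\Lambda^\alpha$, where $\alpha$ retains its original value.

---

**Algorithm 1. Lower-envelope value iteration**

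**Input:** Accuracy $\varepsilon\le1$ and failure probability $\zeta$.

1. Set $D=\varepsilon/(8H)$, $\eta=1/(2\Lambda)$, and $D_t=D/L_+^{H-t}$. Take $S_t,\Theta$ from Proposition 2 at scale $D_t$. Define
$$\gamma_{H+1}=0,\qquad \gamma_t=(1+\eta)(2+L_-\gamma_{t+1}),\qquad \lambda_t=\gamma_tD/D_t^q.$$
2. Put $R=\sqrt d\,\Lambda$ and $\iota=\ln\big(6A|\Theta|\sum_t|S_t|/\zeta\big)$. Query every $(t,s,a)$ with $s\in S_t$ exactly $m=\lceil12R\iota/D^2\rceil$ times.
3. Set $\underline V_{H+1}=0$. For $t=H,\dots,1$, form
$$v_t^\theta(z)=\min_{y\in X}\{\underline V_{t+1}(y)+\lambda_{t+1}\theta^{1-q}|y-z|^q\}.$$
Let $\underline p_t(s,a,\theta)$ be the lower confidence bound (B.1) for $P_tv_t^\theta(s,a)$. Set $\underline V_t=\max_a\underline Q_t$, where
$$
\underline Q_t(y,a)=\Big[\max_{s\in S_t,\,\theta\in\Theta}
\big\{r_t(s,a)-|y-s|+\underline p_t(s,a,\theta)-\lambda_{t+1}\theta^{1-q}L^q|y-s|^q\big\}\Big]_+.
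$$
4. Return the policy $\widehat\pi$ that is greedy for $\underline Q$.

---

**Proposition 3 (Certified policy).** *With probability at least $1-\zeta$,*
$$V_t^*-\varepsilon\le\underline V_t\le V_t^{\widehat\pi}$$
*at every state and stage. Algorithm 1 uses at most $C\mathcal N\log(2\Lambda)\log(\mathcal N/\zeta)$ queries.*

All queries are chosen in advance. By Theorem 1, adaptivity can save only logarithmic factors in the worst case.

## 5. Sharp Limits for a Fixed Data Set

Now let $L\le1$, and fix a nonempty finite set $S\subset X$. Consider $L$-Lipschitz maps $f,g:X\to X$ with $|f(s)-g(s)|\le\nu$ on $S$. Let $E(S,\nu)$ be the supremum of $|f^t(x)-g^t(x)|$ over such pairs, all $x\in X$, and $t\le H$. Define
$$
\tau(S)=\sup\Big\{\ell:\ X\text{ contains a segment of length }\ell
\text{ at distance at least }\ell/\sqrt\Lambda\text{ from }S\Big\}.
$$

**Theorem 4 (Rollout ambiguity).** *For every such $S$ and every $\nu\ge0$,*
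$$
\max\Big\{\frac{\tau(S)}{10},\ \min\Big\{1,\frac{\nu\Lambda}{2}\Big\}\Big\}
\le E(S,\nu)\le8\tau(S)+\nu\Lambda.
$$
*Consequently,*
$$\inf_{|S|\le n}E(S,0)\asymp\min\{1,\Lambda^{(d-1)/(2d)}n^{-1/d}\}.$$
*For a regular grid of $n$ points in dimension $d\ge2$, one has instead $E(S,0)\asymp\min\{1,\Lambda^{1/2}n^{-1/d}\}$.*

*Proof idea.* Once two trajectories are several times $\tau(S)$ apart, a sample lies close to the segment joining them. Further steps add little separation. Conversely, a cone hidden in an empty tube creates a persistent drift along its axis. Appendix D contains the proof.

Measurement error thus suffers the full factor $\Lambda$. Error caused by missing states suffers a smaller factor, which depends on the arrangement of the samples.

## 6. Limitations and Conclusions

**Limitations.** Theorem 1 concerns finite action sets, stage-dependent transitions, known $q$ and $L$, and access to a simulator. It does not determine online regret or the complexity of the stationary or deterministic subclasses. We count queries and do not optimize computation or dependence on $d$. For fixed $L>1$, logarithms of $\mathcal N$ conceal powers of $H$.

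**Conclusions.** Linear accumulation of interpolation error is unavoidable under $W_1$ regularity alone. Every higher Wasserstein order lowers its cost. The improvement stops at $q=2d/(d-1)$, beyond which the obstruction is the geometry of thin tubes.

## References

1. C.-S. Chow and J. Tsitsiklis. The complexity of dynamic programming. *J. Complexity*, 1989.
2. K. Asadi, D. Misra, and M. Littman. Lipschitz continuity in model-based reinforcement learning. *ICML*, 2018.
3. D. Shah and Q. Xie. Q-learning with nearest neighbors. *NeurIPS*, 2018.
4. S. Sinclair, S. Banerjee, and C. L. Yu. Adaptive discretization in online reinforcement learning. *Operations Research*, 2023.
5. O. Domingues, P. Ménard, M. Pirotta, E. Kaufmann, and M. Valko. Kernel-based reinforcement learning: a finite-time analysis. *ICML*, 2021.
6. K. Long, Y. Li, and X. Wu. Improved model-based reinforcement learning with smooth kernels. arXiv:2605.07218, 2026.
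7. D. Maran, A. Metelli, M. Papini, and M. Restelli. No-regret reinforcement learning in smooth MDPs. *ICML*, 2024.
8. M. Azar, R. Munos, and H. Kappen. Minimax PAC bounds on the sample complexity of reinforcement learning with a generative model. *Machine Learning*, 2013.
9. G. Li, Y. Wei, Y. Chi, and Y. Chen. Breaking the sample size barrier in model-based reinforcement learning with a generative model. *Operations Research*, 2024.
10. E. McShane. Extension of range of functions. *Bull. AMS*, 1934.
11. R. Fonteneau, S. Murphy, L. Wehenkel, and D. Ernst. Inferring bounds on the performance of a control policy from a sample of trajectories. *ADPRL*, 2009.
12. Z. Tang, Y. Feng, N. Zhang, J. Peng, and Q. Liu. Off-policy interval estimation with Lipschitz value iteration. *NeurIPS*, 2020.
13. H. Hasani Balyani, M. Movahhedrad, and S. P. Mousavi Davoudi. Sharp first-hit identification from finite depth samples. arXiv, 2026.
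14. M. Crandall and P.-L. Lions. Two approximations of solutions of Hamilton–Jacobi equations. *Math. Comp.*, 1984.
15. H. Kushner and P. Dupuis. *Numerical Methods for Stochastic Control Problems in Continuous Time*. Springer, 2001.
16. J. Blanchet and K. Murthy. Quantifying distributional model risk via optimal transport. *Math. Oper. Res.*, 2019.
17. R. Bambah and A. Woods. On a problem of Danzer. *Pacific J. Math.*, 1971.
18. Y. Solomon and B. Weiss. Dense forests and Danzer sets. *Ann. Sci. ENS*, 2016.
19. A. Maurer and M. Pontil. Empirical Bernstein bounds and sample variance penalization. *COLT*, 2009.
20. P. Auer, N. Cesa-Bianchi, Y. Freund, and R. Schapire. The nonstochastic multiarmed bandit problem. *SIAM J. Comput.*, 2002.

# Appendices

## A. Wall sets and short detours

**Lemma A.1 (Detour bound).** *Let $z$ lie in the middle third of a segment $[x,y]$ of length $\ell>0$. If $|s-z|\le w$, then*
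$$|x-s|+|s-y|\le\ell+3w^2/\ell.$$

*Proof.* Put $u=(y-x)/\ell$. The arithmetic–geometric mean inequality gives
$$
|x-s|\le\frac{|x-s|^2+|x-z|^2}{2|x-z|}
=|x-z|+\langle u,s-z\rangle+\frac{|s-z|^2}{2|x-z|}.
$$
The analogous bound for $y$ has the opposite linear term. Add them and use $|x-z|,|y-z|\ge\ell/3$. ∎

For $0<g,w\le1$, consider the points of $X$ having some coordinate in $g\mathbb Z$. Let $\mathcal W(g,w)$ be a $w$-net of this set, obtained by placing a grid on each wall. It has at most $C/(gw^{d-1})$ points. A segment of length at least $\sqrt d\,g$ varies by at least $g$ in some coordinate, so it meets a wall.

**Proof of Proposition 2.** Set $\ell_0=\eta^{1/q}D/3$ and $\ell_j=2^j\ell_0$. Let $j_*$ be the largest index with $\ell_j\le D$. Take $S$ to be the union of an $\ell_0$-net of $X$ and the sets
$$
\mathcal W\Big(\frac{\ell_j}{3\sqrt d},w_j\Big),\qquad
w_j=\frac{\ell_j2^{-jq/2}}{12\sqrt q},\qquad 0\le j\le j_*.
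$$
Then
$$
|S|\le Cq^{(d-1)/2}\ell_0^{-d}\sum_{j=0}^{j_*}2^{j(q(d-1)/2-d)}.
$$
Each summand is at most one, $j_*+1\le C\log(1/\eta)$, and $q\le4$ when $d\ge2$. This proves the size bound. Let $K$ be the smallest even integer at least $40q/\eta$, and put $\Theta=\{1/K,\dots,(K-1)/K\}$.

Write $\ell=|x-y|$. If $\ell\le\ell_0$, choose $s$ within $\ell_0$ of the midpoint. Then $\Gamma_{1/2}\le(3\ell_0)^q=\eta D^q$.

Otherwise take the largest $j\le j_*$ with $\ell_j\le\ell$. The middle third of $[x,y]$ meets a wall at level $j$. Choose $s$ within $w_j$ of the crossing, and write $a=|x-s|$ and $b=|s-y|$. Since $w_j\le\ell/12$, we have $a,b\ge\ell/4$. Lemma A.1 gives
$$a+b\le\ell\big(1+2^{-jq}/(48q)\big).$$
Hence $\theta_*=b/(a+b)\in[1/5,4/5]$. Also $\Gamma_{\theta_*}=(a+b)^q$. For the nearest $\theta\in\Theta$,
$$
\Gamma_\theta\le(1-5/K)^{-q}(a+b)^q
\le\ell^q\exp\Big(\frac\eta4+\frac{2^{-jq}}{48}\Big)
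\le\ell^q\Big(1+\frac\eta2+\frac{2^{-jq}}{24}\Big).
$$
If $j<j_*$, then $\ell^q2^{-jq}\le(2\ell_0)^q\le\eta D^q$. If $j=j_*$, then $2^{-jq}\le(2\ell_0/D)^q\le\eta$. Both cases give (4). ∎

## B. The upper bound

We use the parameters of Algorithm 1, including its reduced value of $q$. Put $b_t=L_+^{H-t}$ and $\beta=D/R$.

### B.1 Confidence bounds

Consider $m\ge2$ independent copies of a variable $Z$ supported in an interval of length $B$. Let $\bar Z$ and $\widehat v$ be their mean and unbiased sample variance. Theorems 4 and 10 of [19] imply that, with probability at least $1-6e^{-\iota}$,
$$
|\bar Z-\mathbb EZ|\le\sqrt{\frac{2\widehat v\iota}{m}}+\frac{7B\iota}{3(m-1)},
\qquad
\sqrt{\widehat v}\le\sqrt{\operatorname{Var}Z}+B\sqrt{\frac{2\iota}{m-1}}.
$$
On this event, the statistic
$$
\underline p=\bar Z-\sqrt{\frac{2\widehat v\iota}{m}}-\frac{7B\iota}{3(m-1)} \tag{B.1}
$$
satisfies
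$$
0\le\mathbb EZ-\underline p\le3\sqrt{\iota\operatorname{Var}Z/m}+18B\iota/m. \tag{B.2}
$$
The algorithm applies (B.1) to $v_t^\theta$ at the sampled next states, with $B=\max v_t^\theta-\min v_t^\theta$. This function depends only on samples from later stages. Conditioning on those samples and taking a union bound gives (B.2) for all $(t,s,a,\theta)$ with probability at least $1-\zeta$. We work on that event.

### B.2 Regularity and total variance

Since $W_1\le W_q$, the Bellman equation gives $\operatorname{Lip}(V_t^*)\le\sum_{j=0}^{H-t}L^j$. Thus
$$L\operatorname{Lip}(V_{t+1}^*)\le\Lambda b_t.$$
The oscillation of $V_t^*$ is at most $R$. For $L\le1$ this follows from its Lipschitz bound, and for $L>1$ it follows from $0\le V_t^*\le H$.

Let $\sigma_t^2(x,a)$ be the variance of $V_{t+1}^*$ under $P_t(\cdot|x,a)$. The function $(V_{t+1}^*-P_tV_{t+1}^*(x,a))^2$ has Lipschitz constant at most $2R\operatorname{Lip}(V_{t+1}^*)$. Its expectation under $P_t(\cdot|s,a)$ is at least $\sigma_t^2(s,a)$. Therefore
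$$
\sigma_t^2(s,a)\le\sigma_t^2(x,a)+2R\Lambda b_t|x-s|. \tag{B.3}
$$

Fix a measurable optimal policy $\pi^*$. Define $U_{H+1}=0$ and
$$
U_t(x)=r_t(x,a)+P_tU_{t+1}(x,a)-\beta\sigma_t^2(x,a),\qquad a=\pi_t^*(x).
$$
We claim that
$$U_t\ge V_t^*-2HD. \tag{B.4}$$
Put $Z_t=\max V_t^*-V_t^*\in[0,R]$. Since $\max V_t^*\le1+\max V_{t+1}^*$, optimal actions satisfy $Z_t\le1+P_tZ_{t+1}$. Hence $Z_t^2-(P_tZ_{t+1})^2\le2R$, and
$$\sigma_t^2\le P_tZ_{t+1}^2-Z_t^2+2R.$$
Telescoping along $\pi^*$ bounds the expected total variance by $2RH$. Multiplication by $\beta$ proves (B.4).

We also need
$$\gamma_t=2(1+\eta)\sum_{j=0}^{H-t}\big((1+\eta)L_-\big)^j\le5\Lambda. \tag{B.5}$$
If $\Lambda=H$, each summand is at most $e^{1/2}$. Otherwise the ratio is at most $1-1/(2\Lambda)$. In either case the sum is at most $2\Lambda$, which proves (B.5).

### B.3 Comparison at two states

Set $c_t=6(H+1-t)D$. We prove by backward induction that $\underline V_t\le V_t^{\widehat\pi}$ and
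$$
U_t(x)-\underline V_t(y)\le c_t+\lambda_t|x-y|^q\qquad(x,y\in X). \tag{B.6}
$$
Both statements hold at $H+1$. Assume them at $t+1$.

**Validity of the envelope.** By definition,
$$\underline V_{t+1}(y')\ge v_t^\theta(z)-\lambda_{t+1}\theta^{1-q}|y'-z|^q.$$
Integrate under an optimal coupling of $P_t(\cdot|y,a)$ and $P_t(\cdot|s,a)$. Together with (1), (B.2), and nonnegativity, this gives
$$\underline Q_t(y,a)\le r_t(y,a)+P_t\underline V_{t+1}(y,a).$$
Taking the greedy action proves $\underline V_t\le V_t^{\widehat\pi}$.

**Statistical error.** Apply (B.6) at stage $t+1$ to $(x',y')$, and apply (3) to $(x',z,y')$. Minimizing over $y'$ gives
$$
v_t^\theta(z)\ge U_{t+1}(x')-c_{t+1}-\lambda_{t+1}(1-\theta)^{1-q}|x'-z|^q. \tag{B.7}
$$
Taking $x'=z$ and using (B.4), we obtain
$$V_{t+1}^*-\varepsilon\le v_t^\theta\le\underline V_{t+1}\le V_{t+1}^*.$$
Thus $v_t^\theta$ has oscillation at most $2R$. Its variance at $(s,a)$ is at most $2\sigma_t^2(s,a)+2\varepsilon^2$. By (B.2) and the arithmetic–geometric mean inequality,
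$$
P_tv_t^\theta(s,a)-\underline p_t(s,a,\theta)
\le\beta\sigma_t^2(s,a)+\beta\varepsilon^2+\frac{9\iota}{2\beta m}+\frac{36R\iota}{m}.
$$
Here $\beta\varepsilon^2\le D/2$. The last two terms total at most $D/2$, by the choice of $m$ and $D\le1/24$. Using (B.3) and $2D\Lambda\le1$, we conclude that
$$
P_tv_t^\theta(s,a)-\underline p_t(s,a,\theta)\le\beta\sigma_t^2(x,a)+b_t|x-s|+D. \tag{B.8}
$$

**Choice of sample.** Fix $x,y$ and let $a=\pi_t^*(x)$. Choose $s,\theta$ satisfying (4) at scale $D_t$, and write $\Gamma=\Gamma_\theta(x,s,y)$. Integrating (B.7) under an optimal coupling gives
$$
P_tv_t^\theta(s,a)\ge P_tU_{t+1}(x,a)-c_{t+1}-\lambda_{t+1}(1-\theta)^{1-q}L^q|x-s|^q.
$$
Insert this and (B.8) into the $(s,\theta)$ term of $\underline Q_t(y,a)$. The reward bound in (1), followed by (3), yields
$$
U_t(x)-\underline V_t(y)\le c_{t+1}+D+2b_t\Gamma^{1/q}+\lambda_{t+1}L^q\Gamma.
$$
Put $Y=\Gamma/D_t^q$. Then
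$$
b_t\Gamma^{1/q}=DY^{1/q}\le D(1+Y),\qquad
\lambda_{t+1}L^q\Gamma=D\gamma_{t+1}L_-^qY\le D\gamma_{t+1}L_-Y.
$$
By (4), $Y\le(1+\eta)|x-y|^q/D_t^q+\eta$. Consequently,
$$
U_t(x)-\underline V_t(y)\le c_{t+1}+3D+\eta\gamma_tD+\lambda_t|x-y|^q.
$$
Since $\eta\gamma_t\le5/2$ by (B.5), this proves (B.6).

Taking $x=y$ and using (B.4) gives $V_t^*-\underline V_t\le8HD=\varepsilon$. Finally,
$$
|S_t|\le C(L_+^HH\Lambda^\alpha/\varepsilon)^d\log(2\Lambda),\qquad
m\le C\Lambda H^2\varepsilon^{-2}\log(\mathcal N/\zeta).
$$
The algorithm makes $Am\sum_t|S_t|$ queries. This proves Proposition 3 and the upper bound in Theorem 1. ∎

## C. The lower bounds

Translate $X$ to $[-1/2,1/2]^d$. We use the identity
$$
V_1^*(x)-V_1^\pi(x)=\mathbb E^\pi\sum_t\big(V_t^*(x_t)-Q_t^*(x_t,a_t)\big). \tag{C.1}
$$
Its nonnegative summands are called *gaps*. Below, $x^{(1)}$ denotes the first coordinate of $x$.

### C.1 Hidden actions

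Each construction has $T$ decision stages and $J$ congruent disjoint boxes. For a box with center $z$ and half-sides $h_i$, define
$$\psi(x)=\min\Big\{1,\,2\big(1-\max_i|x^{(i)}-z^{(i)}|/h_i\big)_+\Big\}.$$
This function vanishes outside the box. It equals one on the concentric box with half the side lengths, called the *core*.

Every decision stage $t$ and box $j$ have a hidden action $\omega_{tj}\in\{1,\dots,K\}$, where $K\ge2$. Set
$$\phi_t(x,a)=\delta\max_j\psi_j(x)\mathbf 1\{a=\omega_{tj}\}.$$
Then
$$|\phi_t(x,a)-\phi_t(y,a)|\le2\delta\max_i|x^{(i)}-y^{(i)}|/h_i. \tag{C.2}$$
The response to a query will depend on $\omega$ only through $\phi_t(x,a)$.

For a policy $\pi$, let $e_t$ be its probability of missing the hidden action at a uniform point of the cores. Let $\bar e$ be the average of $e_t$ over decision stages.

**Lemma C.1 (Identification cost).** *Suppose the KL divergence from a response law with $\phi=0$ to the corresponding law with any $\phi\in[0,\delta]$ is at most $\kappa$. If $n$ queries give $\bar e\le1/10$ with probability at least $2/3$ for every $\omega$, then*
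$$n\ge KTJ/(4000\kappa).$$

*Proof.* We use the averaging argument of [20] with a truncation. Draw $\omega$ uniformly. For $i=(t,j)$, let $N_i$ count queries at that stage and box. Let $p_i(a)$ be the output policy's average probability of action $a$ on the core. Put $n_0=K/(200\kappa)$.

Fix all hidden actions except $\omega_i$, and stop the learner before $N_i$ would exceed $n_0$. Let $\mathbb P_a$ be the stopped transcript law when $\omega_i=a$. Let $\mathbb P_0$ be its law when that bump is removed. The chain rule gives
$$\sum_{a=1}^K\mathrm{KL}(\mathbb P_0\|\mathbb P_a)\le\kappa n_0.$$
The variables $p_i(a)\mathbf 1\{N_i\le n_0\}$ are functions of the stopped transcript, and their sum over $a$ is at most one. Pinsker's and Jensen's inequalities therefore give
$$
\mathbb E\big[p_i(\omega_i)\mathbf 1\{N_i\le n_0\}\big]\le\frac1K+\sqrt{\frac{\kappa n_0}{2K}}\le0.55.
$$
In the original run, at most $n/n_0$ indices have $N_i>n_0$. Averaging over $i$ yields
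$$0.6\le\mathbb E(1-\bar e)\le0.55+\frac{n}{n_0TJ}.$$
Rearranging proves the lemma. ∎

### C.2 Common block structure

A block consists of a reset stage, $k$ decision stages, a readout stage, possibly some magnifying stages, and $k$ payout stages. Only decision stages depend on the action. The reset also ignores the state.

Put $\rho=1-1/(2k)$, so that $\rho^k\ge1/2$. Payout stages apply $x\mapsto\rho x$ and give reward $(x^{(1)})_+$. All other rewards are zero. There are two regimes.

- **Regime (a): $L\le1+16/H$.** Take $k=\max\{1,\lfloor\Lambda/4\rfloor\}$ and $M=1$. Use $\lfloor H/(2k+2)\rfloor$ blocks without magnification. Any remaining stages have constant transitions. Then $\Lambda/8\le k\le\Lambda/2$, $\rho\le L$, and $T\ge H/8$.
- **Regime (b): $L>1+16/H$.** Take $k=\lceil1/(L-1)\rceil\le H/8$ and use one block, so $T=k$. Let $H'=H-2k-2$, and let $M$ be the largest odd integer at most $L^{H'}$. Each of the $H'$ magnifying stages applies $x\mapsto\Pi_X(M^{1/H'}x)$. Here $L^{2k+2}\le e^8$.

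In both regimes, $T\ge k$ and $M\ge cL_+^H$. Write $\mathbf e$ for the first coordinate vector. A state $(v/M)\mathbf e$ after readout, with $0\le v\le1/2$, earns $Gv$, where
$$G=\sum_{j<k}\rho^j\in[k/2,k].$$
A state in $X_-=\{x\in X:x^{(1)}\le0\}$ earns zero. Resets make the value of later blocks independent of the current state, so gaps can be computed within a block.

We will prove
$$
N(\varepsilon)\ge c\,\frac{AT^3k}{\varepsilon^2}\Big(\frac{MTk^{\alpha'}}{\varepsilon}\Big)^d \tag{C.3}
$$
for both $\alpha'=1/q$ and $\alpha'=(d-1)/(2d)$. In regime (a), the larger bound is at least $c\mathcal N$. In regime (b), it is at least $c\mathcal N(k/H)^{2d+4}$, and $H/k\le H(L-1)$. Thus (C.3) proves the lower bound in Theorem 1.

### C.3 Rare transitions

The reset is uniform on $X_-$, and the readout is $x\mapsto x/2$. At decision stages, action $A$ *holds*, applying $x\mapsto\rho x$. Let $K=A-1$ and $p=1/(16k)$. Every other action resamples uniformly from $X_-$ with probability $1-p$. With probability $p$, it *jumps* to $(u/M)\mathbf e$, where
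$$u=\Pi_{[1/4,1/2]}\big(3/8+\phi_t(x,a)+\xi\big),\qquad \xi\sim N(0,1).$$
Set $\delta=10\cdot2^{13+d}\varepsilon/T$. For small enough $\varepsilon_0$, we have $k\delta\le1/64$. Partition $X_-$ into cubes with half-side between $4\delta k^{-1/q}/M$ and twice that value.

**Admissibility and information.** Couple two transitions using the same randomness. By (C.2), their $W_q$ distance under a non-holding action is at most
$$p^{1/q}|\phi_t(x,a)-\phi_t(y,a)|/M\le|x-y|/2.$$
Thus (1) holds. Convexity of KL divergence and data processing permit $\kappa=p\delta^2/2$. Also $J\ge c(Mk^{1/q}/\delta)^d$.

**Gaps.** Holding after a jump at the $i$th decision stage earns $G_iu$, where
$$G_i=G\rho^{k-i}/2\in[k/8,k/2].$$
This reward lies in $[k/32,k/4]$. Starting in $X_-$, or taking a non-holding action anywhere, requires a new jump to earn reward. Its probability is at most $1/16$, so the expected reward is at most $k/64$. Holding after a jump is therefore optimal.

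Index values by the decision stage within the block. Let $E_i\le k/64$ be the average of $V_i^*$ on $X_-$, and write $\mu(\phi)=\mathbb Eu$. For $a\le K$,
$$
Q_i^*(x,a)=(1-p)E_{i+1}+pG_i\,\mu(\phi_i(x,a))\ge E_{i+1}+2^{-11}. \tag{C.4}
$$
For $0\le\phi\le\delta$,
$$\mu'(\phi)=\mathbb P(|\phi+\xi|<1/8)\in[1/11,1].$$
The values in (C.4) thus vary by at most $\delta/32\le2^{-12}+2^{-12}$. To compare them with holding, we use the sharper form of the lower bound,
$$p\big(G_i\mu-E_{i+1}\big)\ge\frac1{16k}\Big(\frac k{32}-\frac k{64}\Big)=2^{-10}.$$

We claim that holding in $X_-$ has gap at least $2^{-11}$. At readout, the value on $X_-$ is zero. Suppose its oscillation there at stage $i+1$ is at most $\delta/32$. Holding then earns at most $E_{i+1}+2^{-11}$, whereas every other action earns at least $E_{i+1}+2^{-10}$. The optimum at stage $i$ is therefore one of the values (C.4), and again has oscillation at most $\delta/32$. Backward induction proves the claim.

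On a core, any other incorrect action has gap at least $pG_i\delta/11\ge2^{-11}\delta$.

**Loss.** Suppose a policy holds in $X_-$ during a block with probability at least $1/2$. That block contributes at least $2^{-12}\ge2^{-12}k\delta$ to (C.1).

Otherwise, at each decision stage, there is probability at least $1/4$ that no earlier decision in the block involved a hold or jump. Conditional on this event, the state is uniform on $X_-$. The cores occupy a fraction $2^{-d}$ of that set.

In either case, the block contributes at least $2^{-13-d}\delta\sum_te_t$, with the sum over its decision stages. Hence
$$V_1^*-V_1^\pi\ge2^{-13-d}\delta T\bar e=10\varepsilon\bar e.$$
Every $\varepsilon$-optimal policy has $\bar e\le1/10$. Lemma C.1 proves (C.3) with $\alpha'=1/q$.

### C.4 Drift on thin boxes

Write $x=(u/M,z)$ and take $K=A$. Put $\rho'=1-3/(4k)$ in regime (a), and $\rho'=1$ in regime (b). We will choose a small constant $\sigma=\sigma(d)\le1/16$.

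The reset draws an integer $w$ uniformly from $[-M/2,M/2]$ and sets $u=w+\sigma\xi$. Decision stages apply
$$u'=\rho'u+\phi_t(x,a)+\sigma\xi/\sqrt k.$$
Each $\xi$ is a fresh standard Gaussian. At all these stages, $z$ is resampled uniformly and $u$ is clipped to $[-M/2,M/2]$.

The readout is the $1/2$-Lipschitz map
$$x\mapsto\frac{F(u)}{2M}\mathbf e,\qquad F(u)=\operatorname{dist}(u+1/4,\mathbb Z).$$
The block therefore earns $GF(u)/2$. The function $F$ has slope one on $|u-w|\le1/4$.

Set $k\delta=C_1\varepsilon/T$, with $C_1=C_1(d)$ chosen below. Reducing $\varepsilon_0$ makes $k\delta/\sigma$ as small as needed. Partition the $M$ slabs $|u-w|\le\sigma$ into congruent boxes. Their first half-side lies in $[16k\delta/M,32k\delta/M]$, and their other half-sides lie in $[8\sqrt k\delta/M,16\sqrt k\delta/M]$.

**Admissibility and information.** By (C.2), the function $\rho'x^{(1)}+\phi_t(x,a)/M$ has Lipschitz constant at most
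$$\sqrt{\big(\rho'+1/(8k)\big)^2+1/(16k)}.$$
This is at most $\rho\le L$ in regime (a), and at most $1+1/k\le L$ in regime (b). The construction is thus an additive-noise system with known noise laws. We may take
$$\kappa=\frac{k\delta^2}{2\sigma^2},\qquad
J\ge c\sigma\,k^{(d-1)/2}\Big(\frac{M}{k\delta}\Big)^d. \tag{C.5}$$

**Confinement.** In regime (a), $w=0$. In both regimes, therefore, $u-w$ follows the displayed recursion until clipping occurs.

Suppose $|u-w|\le1/16$ at some decision stage. The remaining drift is at most $k\delta\le1/16$. The noise accumulated over $i$ further steps is $(\rho')^i$ times the martingale
$$\sum_{j\le i}(\rho')^{-j}\sigma\xi_j/\sqrt k.$$
Since $(\rho')^k\ge1/4$, its variance is at most $16\sigma^2$. Kolmogorov's inequality bounds its absolute maximum by $1/8$, except with probability $1024\sigma^2$. On this event, $|u-w|\le1/4$ until readout, simultaneously for all action sequences. The reset itself violates $|u-w|\le1/16$ with probability at most $256\sigma^2$.

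**Gaps.** Start two trajectories at a core point and give them the same noise. The first takes an incorrect action and then acts optimally. The second takes the hidden action and then copies the first trajectory's actions. These actions are nonanticipating, so the second trajectory's expected reward is at most the optimal value.

The trajectories share $z$. Without clipping, their difference in $u$ starts at $\delta$. Each later decision multiplies it by a factor in $[1-7/(8k),\,1+1/(8k)]$. On the confinement event, the final difference is at least $\delta/8$. Its absolute value is always at most $2\delta$, since clipping is nonexpansive.

Choose $\sigma$ so that $1024\sigma^2\le1/34$. Every incorrect action on a core then has gap at least
$$
\frac{G\delta}{2}\Big(\frac{33}{34}\cdot\frac18-\frac2{34}\Big)\ge\frac{k\delta}{64}.
$$

**Loss.** Fix a policy and a decision stage. The chain rule from the last reset, followed by Pinsker's inequality, shows that setting $\phi=0$ changes the state law by at most $k\delta/(2\sigma)$ in total variation. Removing clipping then changes it by at most $1280\sigma^2$.

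In the resulting law, $w$ and $z$ are uniform, and $u-w$ is an independent centered Gaussian with variance in $[\sigma^2/16,2\sigma^2]$. This law dominates $c_0$ times the uniform probability measure on the slabs, for an absolute constant $c_0>0$. The probability of an incorrect action on a core is therefore at least
$$c_02^{-d}e_t-1280\sigma^2-k\delta/(2\sigma).$$
Take $C_1=1280\cdot2^d/c_0$. Choose $\sigma$, and then $\varepsilon_0$, so that the two subtracted terms total at most $c_02^{-d}/20$. By (C.1),
$$
V_1^*-V_1^\pi\ge\frac{k\delta}{64}\,Tc_02^{-d}\Big(\bar e-\frac1{20}\Big)
=20\varepsilon\Big(\bar e-\frac1{20}\Big).
$$
Again, $\varepsilon$-optimality implies $\bar e\le1/10$. Lemma C.1 and (C.5) prove (C.3) with $\alpha'=(d-1)/(2d)$. This completes Theorem 1, including its additive-noise assertion. ∎

## D. Rollouts from fixed data

Write $\tau=\tau(S)$. For $L\le1$,
$$(1-e^{-1})\Lambda\le\sum_{j<H}L^j\le\Lambda. \tag{D.1}$$

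**Upper bound.** Every point is within $2\tau$ of $S$. Indeed, if its distance is $h$, the first half of a segment to a nearest sample has length $h/2$ and distance at least $h/2$ from $S$.

Fix $\tau'>\tau$. For every $s\in S$,
$$|f(x)-g(y)|\le L(|x-s|+|s-y|)+\nu.$$
If $|x-y|<3\tau'$, choose a sample nearest to $x$. The sum in parentheses is then at most $7\tau'$. Otherwise, the central subsegment of length $\tau'$ comes within $\tau'/\sqrt\Lambda$ of $S$. Lemma A.1 bounds the sum by $|x-y|+\tau'/\Lambda$.

The separation $\Delta_t$ of the trajectories therefore satisfies
$$\Delta_{t+1}\le\max\{7\tau',\,L\Delta_t+\tau'/\Lambda\}+\nu.$$
Induction gives $\Delta_t\le7\tau'+(\tau'/\Lambda+\nu)\sum_{j<t}L^j$. Apply (D.1) and let $\tau'\downarrow\tau$.

**Lower bound from missing states.** Let a segment $[x_0,x_1]$ have length $\ell>0$ and distance at least $w=\ell/\sqrt\Lambda$ from $S$. Put
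$$u=(x_1-x_0)/\ell,\qquad p(x)=\langle x-x_0,u\rangle,\qquad \delta=\ell/(3\Lambda).$$
Define
$$
g(x)=x_0+L\,\Pi_{[0,\ell]}(p(x))\,u,
$$
$$
f(x)=x_0+L\,\Pi_{[0,\ell]}\big(\max\{p(x),\ \ell+\delta-|x-x_1|\}\big)\,u.
$$
Both maps are $L$-Lipschitz and take values in the segment. They agree at every $s\in S$, as the following cases show. We use $2\ell\delta+\delta^2\le w^2$.

- If $p(s)\ge\ell$, both clipped values equal $\ell$.
- If $0\le p(s)<\ell$, then $|s-x_1|^2\ge(\ell-p(s))^2+w^2\ge(\ell-p(s)+\delta)^2$. The cone is at most $p(s)$.
- If $p(s)<0$, then $|s-x_1|^2\ge\ell^2+|s-x_0|^2\ge(\ell+\delta)^2$. Both clipped values vanish.

The map $g$ fixes $x_0$. Under $f$, the position along the segment starts at zero and follows the nondecreasing sequence
$$p_{t+1}=L\min\{\ell,p_t+\delta\}.$$
By (D.1) and $L\ge1/2$,
$$p_H\ge\min\Big\{L\ell,\ L\delta\sum_{j<H}L^j\Big\}\ge\ell/10.$$
Taking the supremum over segments gives $E(S,0)\ge\tau/10$.

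**Lower bound from noise.** Compare $g(x)=Lx^{(1)}\mathbf e$ with $f(x)=\min\{1,Lx^{(1)}+\nu\}\mathbf e$, starting from zero. Their final separation is at least $\min\{1,\nu\Lambda/2\}$.

**Optimal designs.** For $\ell\le1/3$ and $w=\ell/\sqrt\Lambda$, the cube contains at least $c\Lambda^{(d-1)/2}\ell^{-d}$ disjoint open boxes with sides $3\ell,2w,\dots,2w$. If this number exceeds $n$, one box misses $S$. Its central axial segment of length $\ell$ shows that $\tau\ge\ell$.

Conversely, for $\ell\le1$, the set $\mathcal W(\ell/\sqrt d,w/2)$ has at most $C\Lambda^{(d-1)/2}\ell^{-d}$ points and satisfies $\tau\le\ell$. Since $\tau\le\sqrt d$ always, these bounds give the asserted optimal order.

**Regular grids.** A grid of spacing $h\asymp n^{-1/d}$ lies within $\sqrt d\,h/2$ of every point, so $\tau\le\sqrt{d\Lambda}\,h/2$. If $d\ge2$, an axis-parallel line midway between two grid hyperplanes remains at distance at least $h/2$ from the grid. Hence $\tau\ge\min\{1,\sqrt\Lambda\,h/2\}$. This completes Theorem 4. ∎
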